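# Are Bayesian model probabilities still overconfident when the error variances are unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oelrich, Ding, Magnusson, Vehtari and Villani explained overconfident posterior model probabilities through the sampling variance of the log Bayes factor between two regressions with known error variances. They regarded the case of unknown and different variances as apparently intractable. We solve this case under conjugate priors, for univariate and multivariate responses. Our formulas for the sampling mean and variance have relative errors that vanish uniformly over all designs, all coefficient prior covariances and all degrees of misspecification of the mean. The numbers of covariates and responses may both be proportional to the sample size. We also prove a normal approximation in total variation, which yields a necessary and sufficient condition for overconfidence.

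**Significance.** A Bayes factor can decisively support one model in one sample and a rival model in the next. The existing finite-sample explanation assumes a known noise level. We quantify the effect when the noise level is learned from the data. Learning a single variance puts a ceiling on the instability, while learning a large covariance matrix can amplify it.

---

Posterior model probabilities are often close to zero or one even when a replication would reverse the conclusion. Oelrich et al. [1] found this behavior in macroeconomics and neuroscience. Their main theorem gives the mean and variance of the log Bayes factor for two regressions with $g$-priors and a common known error variance. It identifies three sources of instability: different fitted means, non-shared complexity and underestimated noise. Their Remark 2 leaves unknown and different variances open, and their multivariate extension also takes the error covariance as known.

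Other theory for overconfidence is mostly asymptotic. Yang and Zhu [2] and Huggins and Miller [3] obtain Bernoulli limits for the posterior probabilities of equally misspecified models of fixed dimension. Sivula et al. [4] derive finite-sample moments for cross-validation, again with a fixed error variance. For non-nested likelihood ratios, Vuong [5] showed that the limit law changes when the fitted models coincide, and [6, 7] construct tests that are asymptotically valid across both regimes.

With many responses, the log Bayes factor is a difference of two dependent random log-determinants. For nested models, the corresponding likelihood ratio is asymptotically normal under the null hypothesis [8, 9], and its power is known under alternatives of fixed rank [9]. For a single noncentral log-determinant with proportional dimensions and a bounded signal-to-noise ratio, Hachem and coauthors found a deterministic equivalent [10] and a central limit theorem [11]. Joint limits for dependent centered matrices appear in [12, 13].

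We extend both theorems of [1] to unknown and different variances. Specifically, we obtain i) the mean and variance for a univariate response under any Gaussian data-generating process, with the main theorem of [1] as a limiting case, ii) the mean and variance for a multivariate response of any dimension up to a fraction of the sample size, and iii) a characterization of overconfidence. We know of no earlier result that covers non-nested models with unknown covariances uniformly in this way.

We first define overconfidence and explain what accuracy is needed to study it. The results follow, and all proofs are in the Appendix.

## Background and motivation

### Bayesian model probabilities

Let $M_1$ and $M_2$ have equal prior probabilities. Their posterior odds then equal the Bayes factor $\mathrm B_{12}=p(y|M_1)/p(y|M_2)$.

**Definition 1.** A sequence of comparisons, indexed by the sample size $n$, is *overconfident* if there is a $c>0$ such that, for every $\delta>0$ and all sufficiently large $n$,
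$$\Pr\{p(M_i|y)>1-\delta\}\ge c\quad\text{for both } i=1,2.$$
Probabilities and expectations refer to the data-generating process throughout.

### Why the errors must be relative

Suppose that two regressions with $q$ responses differ in one irrelevant covariate. Each log marginal likelihood typically has variance of order $nq$, but their difference has variance of order $q$. A joint limit theorem on the scale of the individual terms says nothing about this difference. We therefore measure every error against the variability of the log Bayes factor itself, however similar the models are.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $d_{\rm TV}$ for total variation distance.

## Overconfidence in linear regression with unknown variances

### Univariate response

The data come from
$$M_*:\qquad y\sim \mathrm N(\mu_*,\Omega_*),$$
with any $\mu_*\in\mathbb R^n$ and any positive definite $\Omega_*$. The compared models are
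$$M_i:\qquad y\sim\mathrm N(X_i\beta_i,\sigma_i^2I_n),\quad \beta_i|\sigma_i^2\sim \mathrm N(0,\sigma_i^2\Gamma_i),\quad \sigma_i^2\sim\mathrm{IG}(\nu/2,\psi_i/2),$$
where $X_i$ has full rank $p_i$. Put
$$S_i=I_n+X_i\Gamma_iX_i^T,\qquad H_i=I_n-S_i^{-1},\qquad \hat\mu_i=H_i\mu_*,\qquad \nu_n=\nu+n.$$
The $g$-prior has $H_i=\kappa P_i$, where $P_i$ projects on the columns of $X_i$ and $\kappa=g/(g+1)$.

Integrating out all parameters gives
$$\log \mathrm B_{12}=c_{12}+\frac{\nu_n}2\log\frac{Q_2}{Q_1},\qquad Q_i=\psi_i+y^TS_i^{-1}y, \tag{1}$$
with $c_{12}=\frac12\log(\det S_2/\det S_1)+\frac\nu2\log(\psi_1/\psi_2)$. We also allow a common improper prior with $\nu\ge0$ and $\psi_1=\psi_2\ge0$, in which case the last term of $c_{12}$ is dropped.

Define the effective error variances and the effective residual degrees of freedom by
$$\bar\sigma_i^2=\frac{\psi_i+\mathrm{tr}(S_i^{-1}\Omega_*)+\mu_*^TS_i^{-1}\mu_*}{\nu_n},\qquad d=\min_i\frac{\psi_i+\mathrm{tr}(S_i^{-1}\Omega_*)}{\|\Omega_*\|}.$$
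If $\Omega_*=\sigma_*^2I_n$, then $d\ge d_0:=n-\max(p_1,p_2)$.

**Theorem 1.** *Let $\mathcal E=c_{12}+\frac{\nu_n}2\log(\bar\sigma_2^2/\bar\sigma_1^2)$ and*
$$\mathcal V=\left\|\Omega_*^{1/2}\Big(\frac{\mu_*-\hat\mu_2}{\bar\sigma_2^2}-\frac{\mu_*-\hat\mu_1}{\bar\sigma_1^2}\Big)\right\|^2+\frac12\left\|\Omega_*^{1/2}\Big(\frac{I_n-H_2}{\bar\sigma_2^2}-\frac{I_n-H_1}{\bar\sigma_1^2}\Big)\Omega_*^{1/2}\right\|_F^2 .$$
*There is an absolute constant $C$ such that the following hold whenever $d\ge20$.*

*i) The sampling mean and variance satisfy*
$$|\mathrm E(\log \mathrm B_{12})-\mathcal E|\le C\sqrt{\mathcal V/d},\qquad |\mathrm{Var}(\log \mathrm B_{12})-\mathcal V|\le C\,\mathcal V/\sqrt d .$$

*ii) With a common $g$-prior, $\Omega_*=\sigma_*^2I_n$ and $d_0\ge20$, the second bound improves to $C\mathcal V/d_0$. This order is optimal.*

*iii) If $\mathcal V>0$, then $d_{\rm TV}\big(\log \mathrm B_{12},\mathrm N(\mathcal E,\mathcal V)\big)\le C\nu_n/(d\sqrt{\mathcal V})$.*

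Theorem 1 contains the main theorem of [1]. To see this, set $\psi_i=\nu\sigma^2$ and let $\nu\to\infty$. Then (1) converges in $L^2$ to the known-variance log Bayes factor. Since $d\to\infty$, the errors in part i) vanish.

When $\Omega_*=\sigma_*^2I_n$, the quantity $\mathcal V$ is the known-variance expression from the appendix of [1], evaluated at $\bar\sigma_i^2$. The new content is that this substitution is accurate in relative terms for every pair of models and every true mean.

To interpret $\mathcal V$, take $\Omega_*=\sigma_*^2I_n$, a common $g$-prior and $p_1=p_2$. With $r_i=\sigma_*^2/\bar\sigma_i^2$, its second term equals
$$\tfrac12r_1r_2\|H_1-H_2\|_F^2+\tfrac12(r_1-r_2)^2\|I_n-H_1\|_F^2 .$$
Non-shared complexity thus remains a source of instability, and disagreement about the noise level adds to it. On the other hand, $r_i\le\nu_n/(n-p_i)$, so small models with weak priors cannot seriously underestimate the noise. That protection is lost for general $\Omega_*$. There $\bar\sigma_i^2$ reflects an average noise level, while $\mathcal V$ depends on the noise in the directions where the models differ.

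**Remark 1.** The proof shows that $\mathcal V\le4\nu_n^2/d$. Hence the variance stays bounded as $\|\hat\mu_1-\hat\mu_2\|\to\infty$. Remark 2 of [1] proposes to handle a common unknown variance by replacing $1/\sigma^2$ with its prior mean. That expression is unbounded in $\|\hat\mu_1-\hat\mu_2\|$, so it does not describe the Bayes factor in which $\sigma^2$ is integrated out.

**Remark 2.** Exact moments can be computed from the standard identity $\log(Q_2/Q_1)=\int_0^\infty(e^{-sQ_1}-e^{-sQ_2})\,ds/s$ (see [14]). With $J=sS_1^{-1}+tS_2^{-1}$, the joint Laplace transform of $(Q_1,Q_2)$ is
$$\mathcal L(s,t)=\det(I_n+2\Omega_*J)^{-1/2}\exp\{-s\psi_1-t\psi_2-\mu_*^TJ(I_n+2\Omega_*J)^{-1}\mu_*\}.$$
For each $y$ the integrand has constant sign, so Fubini's theorem gives the first two moments of $\log(Q_2/Q_1)$ as
$$\int_0^\infty\frac{\mathcal L(s,0)-\mathcal L(0,s)}{s}\,ds,\qquad \int_0^\infty\!\!\int_0^\infty\frac{\mathcal L(s+t,0)+\mathcal L(0,s+t)-\mathcal L(s,t)-\mathcal L(t,s)}{st}\,ds\,dt .$$

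### Multivariate response

Now let $Y$ be $n\times q$, with arbitrary mean $\mu_*$ and independent Gaussian rows of covariance $\Sigma_*\succ0$. Model $M_i$ has mean $X_iB_i$ and unknown row covariance $\Sigma_i$. Its prior is
$$\mathrm{vec}(B_i)|\Sigma_i\sim\mathrm N(0,\Sigma_i\otimes\Gamma_i),\qquad p(\Sigma_i)\propto(\det\Sigma_i)^{-(\nu+q+1)/2}e^{-\mathrm{tr}(\Psi_i\Sigma_i^{-1})/2}.$$
Then
$$\log \mathrm B_{12}=c_{12}+\frac{\nu_n}2\log\frac{\det Q_2}{\det Q_1},\qquad Q_i=\Psi_i+Y^TS_i^{-1}Y,$$
where $c_{12}=\frac q2\log(\det S_2/\det S_1)+\frac\nu2\log(\det\Psi_1/\det\Psi_2)$. As before, the last term is dropped for a common improper prior with $\nu\ge0$ and $\Psi_1=\Psi_2\succeq0$.

Replacing $Y$ by $Y\Sigma_*^{-1/2}$ and $\Psi_i$ by $\Sigma_*^{-1/2}\Psi_i\Sigma_*^{-1/2}$ leaves $\mathrm B_{12}$ unchanged. We therefore take $\Sigma_*=I_q$. Our only condition on the dimensions is
$$\max(p_1,p_2)+q\le(1-\epsilon)n\quad\text{for a fixed }\epsilon\in(0,1). \tag{2}$$

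When $q$ is large, $Q_i$ is not close to its mean and simple substitution fails. We use instead the deterministic equivalents of [10], which in our notation are
$$
\begin{aligned}
A_i&=\big(S_i+u_iI_n+\mu_*(\Psi_i+w_iI_q)^{-1}\mu_*^T\big)^{-1},\\
K_i&=\big(\Psi_i+w_iI_q+\mu_*^T(S_i+u_iI_n)^{-1}\mu_*\big)^{-1},\\
G_i&=(S_i+u_iI_n)^{-1}\mu_*K_i .
\end{aligned}
$$
The two scalars are determined by
$$u_i=\mathrm{tr}\,K_i,\qquad w_i=\mathrm{tr}\,A_i. \tag{3}$$
For $i,j\in\{1,2\}$, put
$$\alpha_{ij}=\mathrm{tr}(G_i^TG_j),\qquad \beta_{ij}=\mathrm{tr}(A_iA_j)\,\mathrm{tr}(K_iK_j),\qquad \theta_{ij}=(1-\alpha_{ij})^2-\beta_{ij}.$$

The next lemma is a version of facts in [10, 11]. It allows singular $\Psi_i$, and its constants do not depend on $\mu_*$.

**Lemma 1.** *Under (2), the equations (3) have a unique positive solution, obtained by iterating them from $(u_i,w_i)=(0,n)$. It satisfies $u_i\le1/\epsilon$ and $\epsilon n\le w_i\le n$. Moreover, $|\alpha_{ij}|+\sqrt{\beta_{ij}}\le1-\epsilon^2/8$.*

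**Theorem 2.** *Let $\ell_i=\log\det(I_n+u_iS_i^{-1})-\log\det K_i-u_iw_i+\frac12\log\theta_{ii}$, and set*
$$\mathcal E=c_{12}+\frac{\nu_n}2(\ell_2-\ell_1),\qquad \mathcal V=\nu_n^2\log\frac{\theta_{12}}{\sqrt{\theta_{11}\theta_{22}}}.$$
*There are constants $C$ and $n_0$, depending only on $\epsilon$, such that the following hold under (2) for $n\ge n_0$.*

*i) The sampling mean and variance satisfy*
$$|\mathrm E(\log \mathrm B_{12})-\mathcal E|\le C\sqrt{\mathcal V/n},\qquad |\mathrm{Var}(\log \mathrm B_{12})-\mathcal V|\le C\,\mathcal V/\sqrt n .$$

*ii) $\mathcal V_0\le\mathcal V\le C\mathcal V_0$, where*
$$\mathcal V_0=\nu_n^2\|G_1-G_2\|_F^2+\tfrac12\nu_n^2\|K_1\otimes A_1-K_2\otimes A_2\|_F^2 .$$

*iii) If $\mathcal V>0$, then $d_{\rm TV}\big(\log \mathrm B_{12},\mathrm N(\mathcal E,\mathcal V)\big)\le C\nu_n/(n\sqrt{\mathcal V})+C/\sqrt n$.*

The diagonal quantity $-2\log\theta_{ii}$ is the variance found in [11] for one log-determinant. Theorem 2 adds the cross term and the bias, and shows that the approximation survives any amount of cancellation between the models.

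Part ii) shows that two terms still determine the order of the variance. If $\Psi_i=\nu\Sigma$ and $\nu\to\infty$, then
$$\nu_nK_i\to\Sigma^{-1},\qquad A_i\to I_n-H_i,\qquad \nu_nG_i\to(\mu_*-\hat\mu_i)\Sigma^{-1},$$
and $\mathcal V_0$ becomes the multivariate variance in [1].

The two normal approximations now decide when a comparison is overconfident.

**Corollary 1.** *Let $n\to\infty$, either in Theorem 1 with $\nu_n/d$ bounded or in Theorem 2 with $\nu/n$ bounded. The comparisons are overconfident if and only if*
$$\mathcal V\to\infty\quad\text{and}\quad \mathcal E=O(\sqrt{\mathcal V}).$$
*If $\mathcal V\to\infty$ and $\mathcal E/\sqrt{\mathcal V}\to z$, then $p(M_1|y)$ converges in law to a Bernoulli variable with success probability $\Phi(z)$, where $\Phi$ is the standard normal distribution function.*

**Remark 3.** Take $\mu_*=0$, $p_1=p_2$, a common $g\ge1$, $\nu=0$ and $\Psi_i=0$. Both models are then correct. We have $\mathcal E=0$, and $\mathcal V_0$ is of order $q\|P_1-P_2\|_F^2$. The comparison is therefore overconfident exactly when $q\|P_1-P_2\|_F^2\to\infty$.

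As $g\to\infty$, the solution of (3) tends to $w_i=d_0-q$ and $u_i=q/(d_0-q)$, so
$$\mathcal V\to n^2\log\Big(1+\frac{q\|P_1-P_2\|_F^2}{2d_0(d_0-q)}\Big).$$
Substituting $\mathrm E(Q_i)/n$ for $\Sigma$ in the formula of [1] would give $n^2q\|P_1-P_2\|_F^2/(2d_0^2)$. If the models differ in $o(n)$ covariates, the true variance is asymptotically larger by the factor $d_0/(d_0-q)$. Learning a large covariance matrix is thus a further source of overconfidence.

## Discussion and Conclusion

Learning the error variance does not remove overconfidence. Differences in fit and non-shared complexity continue to drive the sampling variance. With one response, the learned variance caps the effect of a large difference in fit. With many responses, the estimated covariance can inflate the variance even when both models are correct. In both settings, overconfidence occurs exactly when the standard deviation of the log Bayes factor diverges and the mean does not outgrow it.

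Our results assume Gaussian data and conjugate priors with a common $\nu$. We have not optimized the constants, and we claim optimality of the rate only in Theorem 1 ii). Non-Gaussian errors, mixtures of $g$-priors and the boundary regime $p_i+q\approx n$ are not covered.

## Appendix A: Proofs

### Preliminaries

Let $z$ be a standard Gaussian vector. We use three known facts.

**Hypercontractivity** [15, Theorem 5.10]. If $f$ is a polynomial of degree at most two and $r\ge2$, then $\|f(z)\|_{L^r}\le(r-1)\|f(z)\|_{L^2}$.

**Second-order Poincaré inequality** [16, Theorem 2.2]. If $f\in C^2$ and $f(z)$ has a finite fourth moment and positive variance, then
$$d_{\rm TV}\big(f(z),\mathrm N(\mathrm Ef,\mathrm{Var}f)\big)\le\frac{2\sqrt5\,(\mathrm E\|\nabla f\|^4)^{1/4}(\mathrm E\|\nabla^2f\|^4)^{1/4}}{\mathrm{Var}f}. \tag{4}$$
When $\psi_i=0$ or $\Psi_i$ is singular, we apply (4) with $Q_i+sI$ in place of $Q_i$ and let $s\downarrow0$. The inverse moment bounds below justify this by dominated convergence.

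**Comparison of normal laws.** For $v,v'>0$,
$$d_{\rm TV}(\mathrm N(a',v'),\mathrm N(a,v))\le C\big(|a'-a|/\sqrt v+|v'/v-1|\big). \tag{5}$$

We also need the following bounds.

**Lemma 2.** *In the setting of Theorem 1, $U_i=Q_i/\mathrm EQ_i$ satisfies $\mathrm{Var}\,U_i\le4/d$ and $\|1/U_i\|_{L^8}\le10$.*

*Proof.* Rescale so that $\|\Omega_*\|=1$, and drop the index $i$. Diagonalization gives
$$Q=\psi+\sum_j\lambda_j(z_j+\delta_j)^2,\qquad 0<\lambda_j\le1,\qquad \psi+\sum_j\lambda_j\ge d.$$
Thus $\mathrm{Var}\,Q=\sum_j\lambda_j^2(2+4\delta_j^2)\le4\,\mathrm EQ$, which proves the first claim.

For $s>0$ put $t=s/(1+2s)$. Using $\log(1+2s\lambda_j)\ge\lambda_j\log(1+2s)$ and $s\ge\frac12\log(1+2s)\ge t$, we get
$$\mathrm Ee^{-sQ}\le(1+2s)^{-(\psi+\sum_j\lambda_j)/2}e^{-t\sum_j\lambda_j\delta_j^2}\le(1+2s)^{-9}e^{-t(\mathrm EQ-18)}.$$
Since $s^7ds=t^7(1+2s)^9dt$,
$$\mathrm EQ^{-8}=\frac1{7!}\int_0^\infty s^7\,\mathrm Ee^{-sQ}\,ds\le(\mathrm EQ-18)^{-8}.$$
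The second claim follows from $\mathrm EQ\ge20$. ∎

### Proof of Theorem 1

Let $D=U_2-U_1$. This is a centered quadratic polynomial, and the variance formula for Gaussian quadratic forms gives $\mathcal V=\nu_n^2\,\mathrm ED^2/4$. Lemma 2 implies $\mathrm ED^2\le16/d$, so $\mathcal V\le4\nu_n^2/d$.

The cancellation between the models is preserved by the exact factorization
$$\log \mathrm B_{12}-\mathcal E=\frac{\nu_n}2DJ,\qquad J=\int_0^1\frac{dt}{(1-t)U_1+tU_2}.$$
Apply the identities $1/x=1-(x-1)/x$ and $1/x=1-(x-1)+(x-1)^2/x$ under the integral. With $D_+=U_1+U_2-2$, Lemma 2, hypercontractivity and Hölder's inequality give
$$\|J-1\|_{L^4}\le C/\sqrt d,\qquad \|J-1+D_+/2\|_{L^4}\le C/d. \tag{6}$$

**Part i).** By (6) and hypercontractivity, $\|DJ-D\|_{L^2}\le C\|D\|_{L^2}/\sqrt d$. Both bounds follow.

**Part ii).** Take $\sigma_*=1$. By (6),
$$\mathrm{Var}(DJ)=\mathrm ED^2-\mathrm E(D^2D_+)+O(\mathrm ED^2/d_0).$$
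It remains to bound the middle term. Put $a_i=1/\mathrm EQ_i\le1/d_0$, $T_i=a_i(I_n-\kappa P_i)$ and $T_\pm=T_2\pm T_1$. The formula for the third joint cumulant of Gaussian quadratic forms gives
$$\mathrm E(D^2D_+)=8\,\mathrm{tr}(T_-^2T_+)+8\mu_*^TT_-T_+T_-\mu_*+16\mu_*^TT_-^2T_+\mu_* .$$
We have $\mathrm ED^2=2\|T_-\|_F^2+4\|T_-\mu_*\|^2$ and $\|T_+\|\le2/d_0$. Hence the first two terms are $O(\mathrm ED^2/d_0)$.

For the third term, write $T_-T_+=2(T_2^2-T_1^2)-T_+T_-$. It then suffices to show that
$$\|(T_2^2-T_1^2)\mu_*\|\le C\|D\|_{L^2}/d_0. \tag{7}$$
Since $T_i^2=(2-\kappa)a_iT_i-(1-\kappa)a_i^2I_n$,
$$(T_2^2-T_1^2)\mu_*=(2-\kappa)a_2T_-\mu_*+(a_2-a_1)\big[(2-\kappa)T_1\mu_*-(1-\kappa)(a_1+a_2)\mu_*\big].$$
The bracket has norm at most $4/\sqrt{d_0}$, because $(1-\kappa)a_i\|\mu_*\|\le\|T_i\mu_*\|\le\sqrt{a_i}$.

By symmetry, assume $a_2\ge a_1$. Then $x^TT_-x\ge(a_2-a_1)\|x\|^2$ on $\ker P_2$, which has dimension at least $d_0$. Hence $a_2-a_1\le\|T_-\|_F/\sqrt{d_0}$, and (7) follows.

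For optimality, take $\mu_*=0$ and $\nu=\psi_i=0$. Let $X_1$ consist of $X_2$ and one more column, and let $g\to\infty$. In the limit, $Q_1/Q_2\sim\mathrm{Beta}(d_0/2,1/2)$ and $\mathrm ED^2=2/(d_0(d_0+1))$. The variance of the logarithm of this beta variable is the difference of the trigamma values at $d_0/2$ and $(d_0+1)/2$. Expanding the trigamma function gives
$$\mathrm{Var}(\log \mathrm B_{12})/\mathcal V\to1+2/d_0+O(d_0^{-2}).$$

**Part iii).** Write $y=\mu_*+\Omega_*^{1/2}z$ and $f(z)=\log(U_2/U_1)$. We have $\|\nabla U_i\|^2\le4U_i/d$ and $\|\nabla^2U_i\|\le2/d$. Therefore
$$\nabla f=\frac{\nabla D}{U_2}-\frac{D\,\nabla U_1}{U_1U_2},\qquad \|\nabla^2f\|\le\frac6d\Big(\frac1{U_1}+\frac1{U_2}\Big).$$
Also, $\|\nabla D\|^2$ is a nonnegative quadratic polynomial with mean at most $2\,\mathrm ED^2$. By Lemma 2, hypercontractivity and Hölder's inequality, the two moments in (4) are at most $C\|D\|_{L^2}$ and $C/d$.

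If $d$ exceeds a large constant, part i) gives $\mathrm{Var}f\ge\mathrm ED^2/2$. Then (4) and (5) bound the distance by $C\nu_n/(d\sqrt{\mathcal V})+C/\sqrt d$. Finally, $\nu_n/(d\sqrt{\mathcal V})\ge1/(2\sqrt d)$. This absorbs the second term and makes the claim trivial for bounded $d$. ∎

### Proof of Theorem 2

We add the noise gradually, along a path on which the resolvent of each model is nearly a martingale. This is the method of stochastic characteristics (see [17]). We drive both models with the same noise and track their difference on its own scale. Lemma 1 is proved independently below. Constants $c,C$ may depend on $\epsilon$.

**Step 1: Normalization.** For matrices $F,F'$ put
$$\tau F=\mathrm{tr}(F)/n,\qquad \langle F,F'\rangle=\tau(F^TF'),\qquad |F|^2=\langle F,F\rangle.$$
For any quantity indexed by the model, write $\Delta F=F_1-F_2$.

Divide $Y$ and $\mu_*$ by $\sqrt n$, and divide $\Psi_i$ and $w_i$ by $n$. Then
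$$u_i=\tau K_i,\quad w_i=\tau A_i,\quad \alpha_{ij}=\langle G_i,G_j\rangle,\quad \beta_{ij}=\langle A_i,A_j\rangle\langle K_i,K_j\rangle,$$
and the term $u_iw_i$ in $\ell_i$ becomes $nu_iw_i$. Lemma 1 gives $\epsilon\le|A_i|\le1$.

Next, replacing $(S_i,\Psi_i,u_i,w_i)$ by $(\lambda S_i,\Psi_i/\lambda,\lambda u_i,w_i/\lambda)$ changes $(A_i,G_i,K_i)$ to $(A_i/\lambda,G_i,\lambda K_i)$. Neither rescaling affects $\mathcal V$, $\mathcal V_0$ or $\log\det Q_i-\ell_i$. Apply the second rescaling to one model, with $\lambda\in[1,1/\epsilon]$, to arrange $|A_1|=|A_2|$. We then have $S_i\succeq I$, $u_i\le C$ and $c\le w_i\le1$. On $\ker X_i^T$, the matrix $S_i$ acts as a scalar bounded by $C$.

Define
$$k=\max_i|K_i|\in(0,C],\qquad \eta=k|\Delta A|+|\Delta G|+|\Delta K|.$$
For a symmetric $2\times2$ array $h$, put $\delta_ih=h_{ii}-h_{12}$ and $\square h=\delta_1h+\delta_2h$. Products and functions of arrays are entrywise. In this notation, $\mathcal V=-\frac12\nu_n^2\,\square\log\theta$.

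The function
$$-\log\theta=-2\log(1-\alpha)-\log\big(1-\beta/(1-\alpha)^2\big)=2\alpha+\beta+\cdots$$
is a power series with nonnegative coefficients. It converges absolutely by Lemma 1. The arrays $\alpha$ and $\beta$ are Gram matrices, so every monomial has $\square\ge0$ by the Schur product theorem. Hence
$$\mathcal V\ge\nu_n^2(\square\alpha+\tfrac12\square\beta)=\mathcal V_0.$$
Since $|A_1|=|A_2|$, we have $\square\beta=|A_1|^2|\Delta K|^2+\langle K_1,K_2\rangle|\Delta A|^2$. Together with $k^2\le|\Delta K|^2+2\langle K_1,K_2\rangle$, this yields
$$\mathcal V\ge\mathcal V_0\ge c\,\nu_n^2\eta^2. \tag{8}$$

**Step 2: The path.** Let $Z_t$ be an $n\times q$ matrix of independent Brownian motions with variance $t/n$, and put $Y_t=\mu_*+Z_t$. Suppressing the model index, define
$$L(t)=\begin{pmatrix}S+(1-t)uI&Y_t\\-Y_t^T&\Psi+(1-t)wI\end{pmatrix},\qquad R(t)=L(t)^{-1}=\begin{pmatrix}A&-G\\G^T&K\end{pmatrix}.$$
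From now on $A,G,K$ depend on $t$, while $u,w,k,\eta,\alpha,\beta$ stay fixed. At $t=0$ the three blocks are the matrices of Step 1. If $\eta=0$, then $L_1(t)=L_2(t)$ for all $t$ and the theorem is trivial, so assume $\eta>0$.

Put $\xi=\tau K-u$, $\zeta=\tau A-w$ and $\phi=\log\det L$. By (3), $\xi(0)=\zeta(0)=0$. Itô's formula $dR=-R\,dL\,R+R\,dL\,R\,dL\,R$ gives
$$
\begin{aligned}
dA&=-A\,dZ\,G^T-G\,dZ^TA+b_A\,dt,& b_A&=-\xi A^2+\zeta GG^T+(AGG^T+GG^TA)/n,\\
dG&=A\,dZ\,K-G\,dZ^TG+b_G\,dt,& b_G&=-\xi AG-\zeta GK+(GG^TG-AGK)/n,\\
dK&=-K\,dZ^TG-G^TdZ\,K+b_K\,dt,& b_K&=\xi G^TG-\zeta K^2+(G^TGK+KG^TG)/n.
\end{aligned} \tag{9}
$$
Similarly,
$$d\phi=2\,\mathrm{tr}(G^TdZ)+(n\xi\zeta-nuw-|G|^2)\,dt. \tag{10}$$
These hold for $t<1$. They extend to $t=1$ by continuity, since $L(1)$ is almost surely invertible.

**Step 3: Preliminary bounds.** Let $\Lambda=2+\|Z_t\|+\|K_1\|+\|K_2\|$. The Schur complement formulas give $0\preceq A\preceq I$ and $G^TG\preceq K$. Thus all blocks of $R$ have operator norm at most $\Lambda$.

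With $m=\lfloor\epsilon n/4\rfloor$, we claim that
$$\sup_t\|\Lambda\|_{L^m}\le C. \tag{11}$$
For $\|Z_t\|$ this follows from $\mathrm E\|Z_t\|\le2$ and Gaussian concentration. For $t\le1/2$ we have $\|K_i\|\le2/w_i$.

For $t\ge1/2$ we have $\|K_i\|\le C\|W\|$, where $W=(Y_t^T(I-P_i)Y_t)^{-1}$. We use the random direction argument of [18]. Fix a unit vector $e$ and rotate it to the first coordinate. Then $1/(e^TWe)$ is the squared distance from the first column of $(I-P_i)Y_t$ to the span of the other columns. Given those columns, it is $t/n$ times a noncentral chi-square variable with at least $\epsilon n$ degrees of freedom. Comparison with the central chi-square gives $\mathrm E(e^TWe)^m\le(4/\epsilon)^m$.

Now average over a uniformly distributed $e$. The left side is at least $\mathrm E\|W\|^m\,\mathrm Ee_1^{2m}$, and
$$\mathrm Ee_1^{2m}=\prod_{j=0}^{m-1}\frac{2j+1}{q+2j}\ge\frac{m!}{n^m}\ge c^m .$$
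This proves (11).

Substituting $\mu_*=Y_t-Z_t$ in $K(0)^{-1}$ gives
$$K(0)^{-1}\preceq2K(t)^{-1}+(1+2\|Z_t\|^2)I\preceq\Lambda^CK(t)^{-1}.$$
Hence $K(t)\preceq\Lambda^CK(0)$, and so
$$|K|+|\xi|\le\Lambda^Ck,\qquad \|K\|\le\sqrt n\,\Lambda^Ck,\qquad |\zeta|\le1. \tag{12}$$

We also need a rough bound on differences. With $E_i=L_i(t)-L_i(0)$, the resolvent identity gives
$$\Delta R(t)=(I-R_1E_1)\,\Delta R(0)\,(I-E_2R_2)-R_1\,\Delta E\,R_2 .$$
The upper right block of $E_2R_2$ is $tu_2G_2+Z_tK_2$. It has operator norm at most $\sqrt n\Lambda^Ck$, by (12) and $u_2\le k$. The last $q$ columns of $\Delta E\,R_2$ have blocks $t\,\Delta u\,G_2$ and $-t\,\Delta w\,K_2$, where $|\Delta u|\le\eta$ and $|\Delta w|\le\eta/k$. Using the last $q$ columns for $\Delta G,\Delta K$ and the whole identity for $\Delta A$, we obtain
$$k|\Delta A|+|\Delta G|+|\Delta K|\le\sqrt n\,\Lambda^C\eta. \tag{13}$$

Write $U\lesssim s$ if, for each fixed $r$, $\sup_t\|\,|U_t|\,\|_{L^r}\le C_{r,\epsilon}\,s$ for all $n\ge n_0(r,\epsilon)$. By Hölder's inequality such bounds can be multiplied. Only finitely many values of $r$ are needed in the end.

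**Lemma 3.** *Let $U$ be an Itô process in a Euclidean space, with $|U_0|\le Cs$ and $U\lesssim n^Cs$. Suppose that the norm of its drift and the Hilbert–Schmidt norm of its diffusion coefficient are at most $\Lambda^C|U|+h$, where $h\lesssim s$. Then $U\lesssim s$.*

*Proof.* For even $r$, Itô's formula and Young's inequality give
$$\frac d{dt}\mathrm E|U|^r\le C\,\mathrm E(\Lambda^C|U|^r)+Cs^r.$$
By (11), $\Pr(\Lambda>C_1)\le e^{-m}$ for some constant $C_1$. Hölder's inequality and $U\lesssim n^Cs$ show that this event contributes at most $Cs^r$. Its complement contributes at most $C\,\mathrm E|U|^r$. Gronwall's inequality completes the proof. ∎

**Step 4: Sharp bounds on differences.** Assign to each block a size $a_F$ and a difference size $s_F$:

| $F$ | $A$ | $G$ | $K$ |
|---|---|---|---|
| $a_F$ | $1$ | $1$ | $k$ |
| $s_F$ | $\eta/k$ | $\eta$ | $\eta$ |

We claim that
$$|F|\lesssim a_F,\qquad|\Delta F|\lesssim s_F,\qquad |b_F|\lesssim a_F/\sqrt n,\qquad|\Delta b_F|\lesssim s_F/\sqrt n. \tag{14}$$
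The first bound follows from Step 3.

For the second, let $U=(k\Delta A,\Delta G,\Delta K)$. Subtract the two copies of (9), differencing one factor at a time. A noise term $F\,dZ\,F'$ or $F\,dZ^TF'$ has Hilbert–Schmidt norm $|F||F'|$. Also $|\Delta\xi|+k|\Delta\zeta|\le C(|U|+\eta)$.

The only terms needing care are those in the equations for $\Delta G$ and $\Delta K$ that contain $\Delta A$ or $\Delta\zeta$. They are
$$\Delta A\,dZ\,K,\qquad \xi\,\Delta A\,G,\qquad \Delta A\,GK/n,\qquad \Delta\zeta\,GK,\qquad \Delta\zeta\,K^2.$$
By (12), each carries the required factor $k$. Thus all coefficients of $U$ are bounded by $\Lambda^C(|U|+\eta)$. Lemma 3 and (13) give $U\lesssim\eta$.

For the drifts, take traces in (9):
$$
\begin{aligned}
d\xi&=-2\langle GK,dZ\rangle+\big(\xi|G|^2-\zeta|K|^2+2\langle G,GK\rangle/n\big)\,dt,\\
d\zeta&=-2\langle AG,dZ\rangle+\big(\zeta|G|^2-\xi|A|^2+2\langle G,AG\rangle/n\big)\,dt.
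\end{aligned}
$$
A noise term $\langle F,dZ\rangle$ has Hilbert–Schmidt norm $|F|/n$. Hence $(\xi,k\zeta)$ solves a linear system with coefficients bounded by $\Lambda^C$ and forcing terms $\lesssim k/n$. Lemma 3 gives $(\xi,k\zeta)\lesssim k/n$.

After subtraction, $(\Delta\xi,k\Delta\zeta)$ solves a system of the same kind. Its forcing terms are $\lesssim\eta/n$ by the bounds just proved. Thus
$$\xi\lesssim k/n,\qquad\zeta\lesssim1/n,\qquad\Delta\xi\lesssim\eta/n,\qquad\Delta\zeta\lesssim\eta/(kn). \tag{15}$$
Substitution in (9) shows that $|b_F|\lesssim a_F/n$. Every term of $\Delta b_F$ is $\lesssim s_F/n$, except $\Delta A\,GK/n$, which is $\lesssim\eta/\sqrt n$ by (12). This proves (14).

**Step 5: Equations for the inner products.** Let $\gamma^F_{ij}=\langle F_i,F_j\rangle$. Two noise terms in $dZ$ have covariation
$$\langle F\,dZ\,F',\tilde F\,dZ\,\tilde F'\rangle=\langle F,\tilde F\rangle\langle F',\tilde F'\rangle\,dt,$$
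and the same holds for two terms in $dZ^T$. Therefore (9) implies
$$
\begin{aligned}
d\gamma^A&=2\gamma^A\gamma^G\,dt+de^A,\\
d\gamma^G&=\big((\gamma^G)^2+\gamma^A\gamma^K\big)\,dt+de^G,\\
d\gamma^K&=2\gamma^K\gamma^G\,dt+de^K.
\end{aligned} \tag{16}
$$
The error $de^F_{ij}$ consists of three kinds of terms:

- (a) the drifts $\langle b_{F_i},F_j\rangle\,dt$ and $\langle F_i,b_{F_j}\rangle\,dt$;
- (b) noise terms $\pm\langle\Pi,dZ\rangle$, where $\Pi$ is a product of three blocks;
- (c) covariations of a $dZ$ term with a $dZ^T$ term, equal to $\pm n^{-2}\mathrm{tr}(\Pi)\,dt$, where $\Pi$ is a product of four blocks.

Up to order, transposition and exchange of $i$ and $j$, the factors of $\Pi$ are as follows.

| $F$ | type (b) | type (c) |
|---|---|---|
| $A$ | $A_i,G_i,A_j$ | $A_i,G_i,A_j,G_j$ |
| $G$ | $A_i,K_i,G_j$ or $G_i,G_i,G_j$ | $A_i,K_i,G_j,G_j$ |
| $K$ | $K_i,G_i,K_j$ | $K_i,G_i,K_j,G_j$ |

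We claim the bounds
$$
\begin{aligned}
\text{drift and diffusion coefficients of } e^F&\lesssim a_F^2/\sqrt n,\\
\text{drift and diffusion coefficients of } \delta_ie^F&\lesssim a_Fs_F/\sqrt n,\\
\text{drift of } \square e^F&\lesssim s_F^2/\sqrt n.
\end{aligned} \tag{17}
$$
The diffusion coefficient of $\square e^F$ need not be small. It will disappear when we take expectations.

For type (a), the bounds follow from (14). For types (b) and (c), we may select any one factor. The coefficient is at most $n^{-1/2}$ times the operator norm of that factor times the norms $|\cdot|$ of the others. The operation $\delta_i$ differences one factor, and $\square$ differences one factor of each index. We always select an undifferenced factor, whose operator norm is $\lesssim1$.

- For $F=A$, any such selection works, because all sizes are $\lesssim1$ and all differences are $\lesssim s_A$.
- For $F=G$, select an undifferenced $G_j$ if there is one. The pair with index $i$ contributes $\lesssim1$, or $\lesssim\eta$ if it is differenced, since $s_Aa_K=\eta$. Any remaining $G_j$ likewise contributes $1$ or $\eta$. The only other case is type (b) with $\Delta G_j$. There we select the first factor and obtain $\eta$.
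- For $F=K$, select an undifferenced $G$ if there is one. With zero, one or two differences, the remaining product is $\lesssim k^2$, $k\eta$ or $\eta^2$. If every $G$ is differenced, select a $K$. This leaves $k\eta$ in type (b) and $k\eta^2$ in type (c).

This proves (17).

**Step 6: Solving the equations.** Let $\bar\gamma$ solve (16) without the errors and with the same initial values. With $\theta(t)=(1-t\alpha)^2-t^2\beta$, differentiation verifies that
$$\bar\gamma^A=\frac{\gamma^A(0)}{\theta(t)},\qquad\bar\gamma^K=\frac{\gamma^K(0)}{\theta(t)},\qquad\bar\gamma^G=-\frac{\theta'(t)}{2\theta(t)}.$$
Lemma 1 gives $\theta(t)\ge c$ on $[0,1]$. In particular,
$$\int_0^1\bar\gamma^G_{ij}\,dt=-\tfrac12\log\theta_{ij}. \tag{18}$$

Collect the normalized entries into three vectors of fixed dimension,
$$f_0=(\gamma^F_{ij}/a_F^2),\qquad f_1=(\delta_i\gamma^F/(a_Fs_F)),\qquad f_2=(\square\gamma^F/s_F^2),$$
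and define $\bar f_0,\bar f_1,\bar f_2$ from $\bar\gamma$ in the same way. Step 3 gives $\|f_0\|\le\Lambda^C$. Since $\delta_i\gamma^F=\pm\langle F_i,\Delta F\rangle$ and $\square\gamma^F=|\Delta F|^2$, the bounds (14) give $f_1,f_2\lesssim1$.

Symmetric arrays obey the product rules
$$\delta_i(hh')=h_{12}\,\delta_ih'+h'_{ii}\,\delta_ih,\qquad \square(hh')=h_{12}\,\square h'+h'_{12}\,\square h+\sum_i\delta_ih\,\delta_ih'.$$
Each product $\gamma^{F'}\gamma^{F''}$ in the equation for $\gamma^F$ satisfies
$$a_{F'}a_{F''}\le Ca_F,\qquad a_{F'}s_{F''}+s_{F'}a_{F''}\le Cs_F.$$
Hence (16) takes the triangular form
$$
\begin{aligned}
df_0&=\mathcal B_0(f_0,f_0)\,dt+de_0,\\
df_1&=\mathcal B_1(f_0,f_1)\,dt+de_1,\\
df_2&=\big(\mathcal B_2(f_0,f_2)+\mathcal B_3(f_1,f_1)\big)\,dt+de_2,
\end{aligned}
$$
where the $\mathcal B_j$ are deterministic bilinear maps of norm at most $C$. By (17), both coefficients of $e_0$ and $e_1$, and the drift of $e_2$, are $\lesssim n^{-1/2}$.

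The explicit solution shows that $\bar f_0$ is bounded. Gronwall's inequality then bounds $\bar f_1$ and $\bar f_2$ in turn. Lemma 3 gives $f_0-\bar f_0\lesssim n^{-1/2}$. Writing
$$\mathcal B_1(f_0,f_1)-\mathcal B_1(\bar f_0,\bar f_1)=\mathcal B_1(\bar f_0,f_1-\bar f_1)+\mathcal B_1(f_0-\bar f_0,f_1),$$
we obtain $f_1-\bar f_1\lesssim n^{-1/2}$ in the same way.

In the last equation take expectations. The stochastic integral has mean zero by the moment bounds of Step 3, so
$$\frac d{dt}(\mathrm Ef_2-\bar f_2)=\mathcal B_2(\bar f_0,\mathrm Ef_2-\bar f_2)+O(n^{-1/2}).$$
Thus $\mathrm Ef_2-\bar f_2=O(n^{-1/2})$. For $F=G$ we have proved, uniformly in $t$,
$$\delta_i(\gamma^G-\bar\gamma^G)\lesssim\frac\eta{\sqrt n},\qquad \mathrm E|\Delta G|^2=\square\bar\gamma^G+O\Big(\frac{\eta^2}{\sqrt n}\Big),\qquad|\square\bar\gamma^G|\le C\eta^2. \tag{19}$$

**Step 7: Conclusion.** By (18) and (19),
$$\mathcal V=\nu_n^2\int_0^1\square\bar\gamma^G\,dt\le C\nu_n^2\eta^2.$$
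Together with (8), this proves part ii).

The endpoints of $\phi_i$ are
$$\phi_i(0)=\log\det(S_i+u_iI)-\log\det K_i(0),\qquad\phi_i(1)=\log\det S_i+\log\det Q_i.$$
Integrate (10) and subtract the two models. By (15), $n\Delta(\xi\zeta)\lesssim\eta/n$. Also $\Delta(|G|^2)=\delta_1\gamma^G-\delta_2\gamma^G$. Hence (18) and (19) give
$$\log \mathrm B_{12}-\mathcal E=-\nu_n\int_0^1\mathrm{tr}(\Delta G^TdZ)+\rho,\qquad\|\rho\|_{L^2}\le C\nu_n\eta/\sqrt n.$$
The stochastic term has mean zero. By the Itô isometry and (19), its variance is
$$\nu_n^2\int_0^1\mathrm E|\Delta G|^2dt=\mathcal V+O(\nu_n^2\eta^2/\sqrt n).$$
Part i) now follows from (8).

For part iii), regard $\Delta\phi(1)$ as a function of the standard Gaussian matrix $\sqrt nZ_1$. Its gradient has Euclidean norm $2|\Delta G|\lesssim\eta$. The Hessian of $\phi_i(1)$ is the map
$$W\mapsto2(A_iWK_i-G_iW^TG_i)/n,$$
whose operator norm is $\lesssim1/n$. By part i) and (8), $\mathrm{Var}\,\Delta\phi(1)\ge c\eta^2$ for large $n$. The right side of (4) is therefore at most $C/(n\eta)\le C\nu_n/(n\sqrt{\mathcal V})$. Part i) and (5) complete the proof. ∎

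### Proof of Lemma 1

Use the original scaling, drop the model index, and regard $A,G,K$ as functions of $(u,w)$.

**Existence and bounds.** In the positive semidefinite order, $K$ increases with $u$ and strictly decreases with $w$. The matrix $A$ decreases with $u$ and increases with $w$. At $(0,n)$ we have $u\le\mathrm{tr}K$ and $w\ge\mathrm{tr}A$. By monotonicity these inequalities persist along the iteration, so $u$ increases and $w$ decreases.

Put $s=\mathrm{tr}(\mu_*^TG)\ge0$. We have
$$(\Psi+wI)K=I_q-\mu_*^TG,\qquad A=(S+uI)^{-1}-GK^{-1}G^T.$$
Since $S\succeq I$, we have $\mathrm{tr}(GK^{-1}G^T)\le s/(1+u)$. Also, $S$ has at least $n-p$ eigenvalues equal to one. Every iterate therefore satisfies
$$uw\le w\,\mathrm{tr}K\le q-s,\qquad(1+u)w\ge(1+u)\,\mathrm{tr}A\ge n-p-s.$$
Subtraction gives $w\ge n-p-q\ge\epsilon n$, and then $u\le1/\epsilon$. The iteration converges to a solution with these bounds.

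**Uniqueness.** Suppose $(u,w)$ and $(u',w')$ are distinct solutions, labeled so that $\lambda=\max(u'/u,w/w')>1$. The definitions give
$$A(\lambda u,w/\lambda)\succ A(u,w)/\lambda,\qquad K(\lambda u,w/\lambda)\preceq\lambda K(u,w).$$
The first inequality and monotonicity imply $w'>w/\lambda$. The second, with strict monotonicity in $w$, then implies $u'<\lambda u$. This contradicts the definition of $\lambda$.

**The bound on $\alpha$ and $\beta$.** For the block matrix $L(0)$ of Step 2 and its inverse $R$, the identity $R+R^T=R(L+L^T)R^T$ gives
$$A=A(S+uI)A+G(\Psi+wI)G^T,\qquad K=G^T(S+uI)G+K(\Psi+wI)K.$$
Taking traces, with $\alpha=\alpha_{ii}$ and $\beta=\beta_{ii}$, we get
$$w\ge(1+u)\,\mathrm{tr}A^2+w\alpha,\qquad u\ge(1+u)\alpha+w\,\mathrm{tr}K^2.$$
Hence $1-\alpha\ge1/(1+u)$ and $\beta\le(1-\alpha)^2u/(1+u)$. It follows that
$$1-\alpha-\sqrt\beta\ge\frac1{2(1+u)^2}\ge\frac{\epsilon^2}8.$$
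By Cauchy–Schwarz, $|\alpha_{12}|+\sqrt{\beta_{12}}$ is at most the average of the two diagonal values. ∎

### Proof of Corollary 1

If $\mathcal V\to\infty$, part iii) of the relevant theorem gives, for every fixed $b$,
$$\Pr(\log \mathrm B_{12}>b)=\Phi(\mathcal E/\sqrt{\mathcal V})+o(1),\qquad\Pr(\log \mathrm B_{12}<-b)=\Phi(-\mathcal E/\sqrt{\mathcal V})+o(1).$$
This proves sufficiency and the Bernoulli limit.

Conversely, for $b>0$, Chebyshev's inequality bounds the smaller of these two probabilities by
$$\frac{\mathrm{Var}(\log \mathrm B_{12})}{(b+|\mathrm E\log \mathrm B_{12}|)^2}.$$
If $\mathcal V$ is bounded along a subsequence, part i) shows that this is arbitrarily small there for large $b$. If $|\mathcal E|/\sqrt{\mathcal V}\to\infty$ along a subsequence, it tends to zero there. Either case rules out overconfidence. ∎
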